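# Logarithmic Limit on Measuring the Oscillatory-Mode Decomposition of Thermodynamic Dissipation: A Smooth Example in Three Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The housekeeping entropy production rate of a linear Langevin system is a sum of positive contributions from oscillatory modes. This decomposition has been estimated from neural recordings and extended to nonlinear forces. However, the accuracy with which the nonlinear decomposition can be measured has remained unclear. Here, we construct a single family of smooth three-dimensional Langevin systems with a Gaussian steady state and one unknown coupling constant. A stationary record of duration $T$ determines the force and the total entropy production rate with error $O(T^{-1/2})$. Nevertheless, for a uniformly distributed coupling constant and any $\alpha>0$, every estimator of the frequency-resolved dissipation has an integrated error above $(\ln T)^{-1-\alpha}$, with probability tending to one. The exponent and the dimension are both optimal in a class that contains this family, defined by strongly log-concave steady states and bounded derivatives. In that class, error $O(1/\ln T)$ is attainable in every fixed dimension, and a polynomial rate is attainable in two dimensions. The mechanism is that the fine structure of the decomposition can encode remote binary digits of the coupling constant.

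## I. Introduction

Sustained oscillations, from biochemical clocks to brain rhythms, require a system to be out of equilibrium. Stochastic thermodynamics measures their cost by the entropy production rate [1]. When several rhythms coexist, it is natural to ask how this cost is shared among them.

Sekizawa, Ito, and Oizumi answered this question for linear Langevin systems [2]. They introduced a virtual deterministic flow driven by the housekeeping part of the local mean velocity. Each oscillatory mode of that flow dissipates its squared angular frequency times its normalized intensity. They estimated these contributions from electrocorticography (ECoG) data and named nonlinear dynamics as the next step. They later obtained a nonlinear version using Koopman modes and demonstrated it on a two-dimensional model with a known force [3].

However, in an experiment the force must be inferred. The virtual flow is never observed, and it has no noise to erase the effect of a small error in the force. It is therefore unclear whether an accurate fit gives an accurate decomposition. In this paper, we determine how far such a guarantee can extend beyond linear systems.

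In particular, we show that it fails at every polynomial rate in three dimensions, even when the force is smooth and known up to one linear parameter $\theta$. Our virtual flow stretches and folds for $n$ steps and then undoes the stretching. What remains is a displacement by an integer multiple of $\theta$, modulo one, where the multiplier is of order $2^n$. The decomposition at frequency resolution roughly $1/n$ thus depends on the $n$-th binary digit of $\theta$. A record of duration $T$ reveals only $O(\ln T)$ digits.

Additionally, we prove upper bounds for systems with strongly log-concave steady states and bounded derivatives. In this class, the worst-case duration needed for error $\epsilon$ is polynomial in $1/\epsilon$ in two dimensions. It is $\exp(\epsilon^{-1+o(1)})$ in every fixed dimension from three on.

## II. Background

### A. Langevin equation and housekeeping entropy production rate

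We consider the Langevin equation in $\mathbb R^d$

$$
d\boldsymbol x_t=\boldsymbol f(\boldsymbol x_t)\,dt+\sqrt2\,d\boldsymbol B_t . \tag{1}
$$

Any constant positive definite diffusion matrix can be brought to this form by a linear change of coordinates. The system is in a steady state with density $p$, and $\langle\cdot\rangle$ denotes the average over $p$. The local mean velocity and the entropy production rate are

$$
\boldsymbol\nu=\boldsymbol f-\nabla\ln p,\qquad \sigma=\langle|\boldsymbol\nu|^2\rangle .
$$

Stationarity means $\nabla\cdot(p\boldsymbol\nu)=0$. The excess part then vanishes, so $\boldsymbol\nu$ and $\sigma$ equal their housekeeping parts [2,4].

### B. Mode decomposition and its estimation error

The virtual dynamics $d\boldsymbol x_s/ds=\boldsymbol\nu(\boldsymbol x_s)$ defines a flow $\Phi_s$ that preserves $p$. By Bochner's theorem, there is a unique symmetric measure $\mu$ of total mass $\sigma$ such that

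$$
\mathcal C(s):=\langle\boldsymbol\nu\cdot(\boldsymbol\nu\circ\Phi_s)\rangle=\int e^{\mathrm i\omega s}\mu(d\omega). \tag{2}
$$

This is the Koopman spectral measure of $\boldsymbol\nu$ [5]. Suppose that $\boldsymbol x_s$ is a sum of orthogonal modes with frequencies $\chi_k$ and intensities $J_k$, as in Refs. [2,3]. Differentiating that sum in $s$ gives

$$
\mu=\sum_k(2\pi\chi_k)^2J_k\,\delta_{2\pi\chi_k}.
$$

Thus $\mu$ is the mode decomposition, written so that continuous spectra are also allowed.

Let $\sigma^>(\omega)=\mu\{\omega':|\omega'|>\omega\}$ be the dissipation above the angular frequency $\omega$. The contribution of a band is a difference of two such values. An *estimator* is any possibly randomized rule that produces a function $\hat\sigma^>$ from the complete record $(\boldsymbol x_t)_{0\le t\le T}$. We measure its error by

$$
\mathcal E=\int_0^\infty|\hat\sigma^>(\omega)-\sigma^>(\omega)|\,d\omega . \tag{3}
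$$

This is a lenient, Wasserstein-type criterion. Misplacing dissipation $\delta\sigma$ by a frequency $\delta\omega$ costs only $\delta\sigma\,\delta\omega$.

We will use the identity

$$
S(s):=\tfrac12\langle|\boldsymbol\nu\circ\Phi_s-\boldsymbol\nu|^2\rangle
=\int(1-\cos\omega s)\,\mu(d\omega)
=s\int_0^\infty\sin(\omega s)\,\sigma^>(\omega)\,d\omega .
$$

Substituting $\hat\sigma^>$ in the last expression gives an estimate $\hat S(s)$ with

$$
|\hat S(s)-S(s)|\le s\,\mathcal E . \tag{4}
$$

## III. Incompressible dynamics that read the digits of a parameter

In preparation for the main result, we construct area-preserving maps of the plane, with coordinates $q=(u,v)$. They will be the return maps of the virtual flow in closed tubes.

An *elementary step* is the time-one map of a planar field $\nabla^\perp H(q,z)$, $0\le z\le1$, where $H$ is smooth and vanishes near $z=0$ and $z=1$. The field and its derivatives of each order must be bounded independently of the parameters $m$, $L$, and $\theta$ below. An autonomous field is put in this form by reparametrizing time.

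### A. Sliding half of the plane at logarithmic cost

A *slide* translates one side of a horizontal or vertical line, called the fault, parallel to that line. It leaves the other side fixed. Smoothing a slide directly over a width $2^{-m}$ requires derivatives exponential in $m$. The following lemma avoids this cost by conjugating with a dilation, a device familiar from distortion in transformation groups [6].

**Lemma 1.** *Fix $R_0\ge1$. Consider a slide whose fault meets the box $[-R_0,R_0]^2$ and whose displacement is at most $R_0$. For every $m\ge1$, there are at most $3m$ elementary steps, supported in a disc of radius $O(m)$, whose composition equals the slide at all points of the box farther than $2^{-m}$ from the fault.*

*Proof.* After a rigid motion, the slide is $(u,v)\mapsto(u,v+\delta\mathbf 1_{u>0})$ and the box lies in $|v|\le R_0$. Take a smooth $\gamma:\mathbb R\to[0,1]$ equal to $0$ for $u\le-1$ and to $1$ for $u\ge1$. Then $\psi(u)=\gamma(2u)-\gamma(u)$ vanishes for $|u|\ge1$. Define the shears

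$$
Y_j(u,v)=(u,\;v+2^{-j}\delta\,\psi(u)).
$$

Let $\rho$ be smooth, odd, and nondecreasing, with $\rho(u)=u$ for $|u|\le2R_0$ and $\rho'(u)=0$ for large $|u|$. Let $Z$ be the time-one map of the Hamiltonian system

$$
\dot u=(\ln2)\rho(u)\rho'(v),\qquad \dot v=-(\ln2)\rho'(u)\rho(v).
$$

Along this flow, $|u|$ never decreases and $|v|$ never increases. Inside $[-2R_0,2R_0]^2$ the flow is linear.

We claim that

$$
Z^{-j}Y_jZ^j(u,v)=(u,\;v+\delta\,\psi(2^ju)) \tag{5}
$$

whenever both $v$ and $v+\delta\psi(2^ju)$ have modulus at most $2R_0$. If $|2^ju|\le1$, then $Z^j$ acts on both points as $\mathrm{diag}(2^j,2^{-j})$, which gives Eq. (5). If $|2^ju|>1$, the first coordinate of $Z^j(u,v)$ has modulus greater than one. Then $Y_j$ does nothing, and $\psi(2^ju)=0$.

Apply the shear $v\mapsto v+\delta\gamma(u)$, followed by the maps (5) for $j=0,\dots,m-1$. The successive second coordinates are $v+\delta\gamma(2^ju)$, so the condition for Eq. (5) always holds. The final point is $(u,v+\delta\gamma(2^mu))$, as required. Adjacent powers of $Z$ cancel, leaving at most $3m$ steps.

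All speeds are bounded, so trajectories from the box stay in a disc of radius $O(m)$. Cut off the Hamiltonians between this disc and one twice as large. They grow at most linearly, so the derivative bounds remain uniform. ∎

### B. Operations on binary digits

Let $Q=[0,1)^2$, and write $u=0.u_1u_2\ldots$ in binary. Null sets are ignored. For $i=0,1$, we define two maps of $Q$ that act only in the column $i/4\le u<(i+1)/4$.

- The baker's map $b_i$ deletes the digit $u_3$ from $u$ and inserts it as the leading digit of $v$.
- The map $e_i$ exchanges the digits $u_3$ and $u_4$.

We also use cyclic shifts of $u$ or $v$ modulo one, acting on all of $Q$.

**Lemma 2.** *On $Q$, each of these maps and its inverse is a composition of a bounded number of slides and compactly supported elementary steps, all taking place in a fixed box. For the shift by $\theta\in[0,1]$, the slides do not depend on $\theta$, and the Hamiltonians are linear in $\theta$.*

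*Proof.* Each of $b_i$ and $e_i$ carries one partition of $Q$ into rectangles onto another, by an affine map with positive diagonal linear part and determinant one on each piece. The partitions consist of columns, at most one of which is cut into two rows.

Vertical slides by $2$ give the columns disjoint ranges of $v$. If needed, one horizontal slide then separates the two rows. Thus slides turn either partition into pairwise disjoint closed rectangles.

The first separated family can be moved to the second through disjoint affine, area-preserving images. To do so, spread the centers far apart, reshape and reposition the rectangles, and bring them together again. Each rectangle's motion has a quadratic Hamiltonian. Cutting these off near the moving rectangles and adding them gives one elementary step. Finally, undo the slides that separated the second partition. Only finitely many maps are involved, so all bounds are uniform.

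The shift $v\mapsto v+\theta \pmod 1$ is the following sequence:

1. Translate by $(0,\theta)$.
2. Slide the region $v>1$ by $(2,0)$.
3. Slide the region $u>3/2$ by $(0,-1)$.
4. Translate by $(0,-\theta)$.
5. Slide the region $v<0$ by $(-2,0)$.
6. Translate by $(0,\theta)$.

Each translation is generated by $\pm\theta$ times a fixed cut-off linear Hamiltonian. Shifts of $u$ are analogous. ∎

### C. An echo that multiplies the parameter

For a large integer $L$, put $N=2^L$ and $n=N/4$. Write

$$
u=(c+\xi)/N,\qquad c\in\{0,\dots,N-1\},\quad \xi\in[0,1).
$$

The integer $c$, stored in the first $L$ digits of $u$, serves as a clock. No additional coordinate is needed for it.

In column $i$, the map $b_i^{-j}e_ib_i^j$ exchanges $u_{j+3}$ and $u_{j+4}$. Use $L-2$ such exchanges to bring $u_{L+1}$ to the third position, and then apply $b_i$. With $O(L^2)$ operations, this produces

$$
\beta_i(c,\xi,v)=\Bigl(c,\;2\xi\bmod1,\;\frac{v+\lfloor2\xi\rfloor}{2}\Bigr)
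$$

in column $i$, and the identity elsewhere in $Q$.

One *cycle* applies $\beta_0$, then $\beta_1^{-1}$, then the shift of $v$ by $\theta$, and finally the shift of $u$ by $1/N$. It advances $c$ by one modulo $N$. The new value $v'$ satisfies, modulo one,

$$
\begin{cases}
2v'\equiv v+2\theta, & 0\le c<n,\\
v'\equiv2v+\theta, & n\le c<2n,\\
v'\equiv v+\theta, & 2n\le c<4n.
\end{cases}
$$

Over the first phase, $2^nv_n\equiv v_0+(2^{n+1}-2)\theta$. Over the second, $v_{2n}\equiv2^nv_n+(2^n-1)\theta$. A point with $u\ge1/2$ passes through these two phases consecutively during $N$ cycles, and spends the other $2n$ cycles in the third. Its clock returns to its initial value, and

$$
v\longmapsto v+K\theta\pmod1,\qquad K=3(2^n-1)+2n. \tag{6}
$$

Now replace every slide using Lemma 1 with $m=2L$. A cycle becomes a smooth area-preserving map $F_\theta$ of the plane. It consists of $O(L^3)$ elementary steps, supported in a disc $|q|<R=O(L)$, with Hamiltonians affine in $\theta$.

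There are $O(NL^2)$ slides in $N$ cycles. By area preservation, the initial points whose ideal trajectory lies within $2^{-m}$ of the fault at a given slide have area $O(2^{-m})$. Hence $F_\theta^N$ agrees with the ideal map outside a set $Q_{\rm bad}\subset Q$ with

$$
|Q_{\rm bad}|=O(L^22^{-L}), \tag{7}
$$

uniformly in $\theta$. Again by area preservation, the points outside $Q$ that $F_\theta^N$ sends into $Q$ have area at most $|Q_{\rm bad}|$.

## IV. Limit on measuring the mode decomposition

### A. Main result

**Theorem 1.** *There are compactly supported $C^\infty$ vector fields $\boldsymbol\nu_0,\boldsymbol\nu_1$ on $\mathbb R^3$ with the following properties. For every $\theta\in[0,1]$, the system*

$$
d\boldsymbol x_t=[-\boldsymbol x_t+\boldsymbol\nu_0(\boldsymbol x_t)+\theta\boldsymbol\nu_1(\boldsymbol x_t)]\,dt+\sqrt2\,d\boldsymbol B_t \tag{8}
$$

*has the standard Gaussian steady state. If $\mathbb P_\theta$ is the law of its stationary record, then for every $\alpha>0$,*

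$$
\sup_{\rm estimators}\ \int_0^1\mathbb P_\theta\bigl[\mathcal E\le(\ln T)^{-1-\alpha}\bigr]\,d\theta\longrightarrow0\qquad(T\to\infty). \tag{9}
$$

*The two fields can be chosen arbitrarily small in any prescribed $C^k$ norm. If they are only required to be $C^k$ for a finite $k\ge2$, the threshold in Eq. (9) can be raised to $(\ln T)^{-1}(\ln\ln T)^{-A_k}$ for a constant $A_k$.*

The fields do not depend on $T$, and the estimator may know them exactly.

To state the converse, fix $M\ge1$. Let $\mathcal S_{d,M}$ be the class of steady systems (1) for which $U=-\ln p$ and $\boldsymbol\nu$ are $C^2$ and

$$
M^{-1}I\preceq\nabla^2U\preceq MI,\qquad
|\nabla U(0)|,\ |\boldsymbol\nu(0)|,\ \|\nabla\boldsymbol\nu\|_\infty,\ \|\nabla^2\boldsymbol\nu\|_\infty\le M .
$$

Every stable linear system belongs to this class for sufficiently large $M$. Both $p$ and $\boldsymbol\nu$ are now unknown.

**Theorem 2.** *For fixed $d$ and $M$, there is an estimator with $\mathbb E\mathcal E=O(1/\ln T)$ uniformly over $\mathcal S_{d,M}$. For $d=2$, it satisfies $\mathbb E\mathcal E=O(T^{-c_0})$ with an absolute constant $c_0>0$.*

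We prove Theorem 2 in Appendices A and B. Adding independent equilibrium coordinates to Eq. (8) changes neither $\mu$ nor the information about $\theta$. The two theorems therefore give

$$
\inf_{\rm estimators}\ \sup_{\mathcal S_{d,M}}\mathbb E\mathcal E=
\begin{cases}
O(T^{-c_0}), & d=2,\\
(\ln T)^{-1+o(1)}, & d\ge3.
\end{cases} \tag{10}
$$

### B. Derivation of the main result

We build one closed tube for each $L\ge L_0$, where $L_0$ is large. Below, $C$ denotes constants independent of $L$ and $\theta$, and $o(1)$ is uniform in $\theta$ as $L\to\infty$.

**Making the echo visible in the velocity.** Fix a nonzero smooth function $\varphi$ with compact support in $(1/2,1)$. Let $\zeta_L$ equal one on $[2/L,1-2/L]$ and vanish outside $[1/L,1-1/L]$, with $j$-th derivative $O(L^j)$. Put

$$
w=\nabla^\perp[\varphi(u)\zeta_L(v)\sin2\pi v],\qquad
w_\infty=\nabla^\perp[\varphi(u)\sin2\pi v].
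$$

Since $\sin2\pi v=O(1/L)$ where $\zeta_L$ varies, $w$ is uniformly bounded and has Lipschitz constant $O(L)$. It is supported in the right half of $Q$ and tends to $w_\infty$ in $L^2(Q)$.

Outside $Q_{\rm bad}$, the map $F_\theta^N$ preserves each half of $Q$ and changes $u$ by less than $1/N$. Equations (6) and (7) therefore give

$$
\int_{\mathbb R^2}|w\circ F_\theta^N-w|^2dq
=2\|w_\infty\|^2_{L^2(Q)}\,(1-\cos2\pi K\theta)+o(1). \tag{11}
$$

Fix a nonzero $h\in C_c^\infty(0,1)$ with $\int h=0$. A *probe* is a unit interval of $z$ during which the planar field is $L^{-2}h(z)w(q)$. Its time-one map is the identity. Displacements during a probe are $O(L^{-2})$. A particle entering at $q\in\operatorname{supp}w$ thus has velocity

$$
L^{-2}h(z)\,[w(q)+O(1/L)], \tag{12}
$$

and all other particles are at rest.

Reserve the first $L^3$ unit intervals of $z$. Fill $a_L$ of them with probes and leave the others empty. The number $a_L\in\{1,\dots,L^3\}$ will be chosen later. Follow these intervals by the steps of $F_\theta$, and then by an empty stretch, so that the total length is $P=O(L^3)$ and all these intervals and steps lie in $[0,P/4]$.

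Let $H_\theta(q,z)$ be the resulting $P$-periodic Hamiltonian. On $\mathbb R^2\times(\mathbb R/P\mathbb Z)$, define

$$
V_\theta=\bigl(\nabla^\perp H_\theta,\ \zeta(q/R)\bigr),
$$

where $\zeta$ is a smooth cutoff equal to one on the unit disc and supported in the open disc of radius two. This field is divergence-free and affine in $\theta$. In the invariant core $|q|\le R$, every revolution takes exactly time $P$, and the return map at $z=0$ is $F_\theta$.

**Placing the tubes in a Gaussian steady state.** Choose a smooth simple closed curve of length $\ell$ in the $(X_1,X_3)$-plane, inside the open unit ball, whose first quarter is parallel to the $X_3$-axis. Parametrize it at constant speed by $z\in\mathbb R/\mathbb Z$. If $r$ is the signed normal distance and $\varkappa$ the curvature, the area element is $\ell(1-\varkappa r)\,dr\,dz$. For a small constant $\epsilon_0$, the relations

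$$
\epsilon_0u=r-\varkappa(z)r^2/2,\qquad \epsilon_0v=X_2
$$

define an embedding $E$ of $\{|q|\le2\}\times\mathbb R/\mathbb Z$ into the unit ball with constant Jacobian. For $0\le z\le1/4$, it equals $(\epsilon_0u,\epsilon_0v,\ell z)$ plus a constant.

Place the $L$-th tube by

$$
\boldsymbol X=(1/L,0,0)+r_LE(q/R,z/P),\qquad r_L=1/(4L^2).
$$

These tubes are disjoint. Then set $x_i=G(X_i)$, where $G(X)$ is the standard normal quantile of $1/2+X$. This coordinatewise map carries Lebesgue measure on $(-1/2,1/2)^3$ to the standard Gaussian measure. In the tube, $p\,d\boldsymbol x=\mathcal J_L\,dq\,dz$ with a constant $\mathcal J_L\ge L^{-C}$.

Let $\boldsymbol\nu_\theta^{(L)}$ be the image of $V_\theta$ multiplied by a speed $\eta_L$, extended by zero. It preserves $p$. The maps $E$ and $G$ are fixed, and all scale factors and their reciprocals are polynomially bounded in $L$. Hence

$$
\|\boldsymbol\nu_\theta^{(L)}\|_{C^j}\le C_j\,\eta_L\,L^{C(j+1)}, \tag{13}
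$$

uniformly in $a_L$. Take $\eta_L=L^{-\ln L}$. Then

$$
\boldsymbol\nu_0+\theta\boldsymbol\nu_1:=\sum_{L\ge L_0}\boldsymbol\nu_\theta^{(L)}
$$

converges in every $C^j$. Any prescribed $C^k$ norm is small when $L_0$ is large. The sum preserves the Gaussian density, so Eq. (8) has that steady state and has this sum as its local mean velocity.

**The signal at the echo time.** Let $s_L=NP/\eta_L$ be the virtual time of $N$ revolutions in tube $L$. The integral defining $S_\theta(s_L)$ is a sum over the tubes.

In the core of tube $L$, the points $\boldsymbol x$ and $\Phi_{s_L}\boldsymbol x$ have the same $z$. In the straight part, the third component of the velocity depends only on $z$, because $G$ acts coordinatewise. That component therefore cancels in $\boldsymbol\nu\circ\Phi_{s_L}-\boldsymbol\nu$. The conversion of the other two components does not depend on $z$.

It follows that an empty reserved interval contributes zero to $S_\theta(s_L)$, and every probe contributes the same amount $\Delta_L(\theta)$. Since a complete probe acts as the identity, the rest of the tube contributes an amount independent of $a_L$. Thus

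$$
S_\theta(s_L)=W_L(\theta)+a_L\Delta_L(\theta), \tag{14}
$$

where $W_L$ includes all other tubes and does not depend on $a_L$.

Across tube $L$, we have $G'=\sqrt{2\pi}+o(1)$. Equations (11) and (12) give

$$
\Delta_L(\theta)=\kappa_L\,[1-\cos2\pi K\theta+o(1)], \tag{15}
$$

where

$$
\kappa_L=2\pi\mathcal J_L\Bigl(\frac{\eta_L\epsilon_0r_L}{RL^2}\Bigr)^2\|h\|_2^2\,\|w_\infty\|_{L^2(Q)}^2\ \ge\ \eta_L^2L^{-C}.
$$

**Excluding cancellation.** We have no control over $W_L$, which could cancel the signal. We prevent this through the choice of the numbers $a_L$.

Divide $[0,1]$ into $K$ cells of length $1/K$. Choose a cell uniformly, and choose $\theta,\theta'$ independently and uniformly in it. Then $K\theta$ and $K\theta'$ are independent and uniform modulo one. By Eq. (15), the event

$$
|\Delta_L(\theta)-\Delta_L(\theta')|\ge\kappa_L/L \tag{16}
$$

has probability tending to one.

Fix a pair satisfying Eq. (16), and fix $a_{L'}$ for all $L'\ne L$. By Eq. (14), at most one integer $a_L$ can give

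$$
|S_\theta(s_L)-S_{\theta'}(s_L)|<\kappa_L/(2L). \tag{17}
$$

Choose all $a_L$ independently and uniformly in their ranges. The joint probability of Eqs. (16) and (17) is then at most $L^{-3}$, which is summable. Hence there is a deterministic sequence $(a_L)$ for which these probabilities, now taken over $\theta,\theta'$ alone, are summable. We fix that sequence. It satisfies

$$
\pi_L:=\Pr_{\theta,\theta'}[\text{Eq. (17) holds}]\longrightarrow0. \tag{18}
$$

**The information in a record.** For large $T$, take the smallest $L$ with $2^n\ge T$. Then $K\ge T$, $N\le8\log_2T$, and $L=O(\ln\ln T)$.

All systems (8) have the same initial distribution. For $\theta,\theta'$ in one cell, Girsanov's formula gives

$$
\mathrm{D_{KL}}[\mathbb P_\theta\|\mathbb P_{\theta'}]
=\frac T4(\theta-\theta')^2\langle|\boldsymbol\nu_1|^2\rangle\le\frac CT. \tag{19}
$$

By Pinsker's inequality, we may replace $\mathbb P_\theta$ by the law at the left endpoint of its cell, changing probabilities by $O(T^{-1/2})$. After this replacement, $\hat S(s_L)$ is independent of $\theta$ given the cell.

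For a given cell and a given value of $\hat S(s_L)$, let $\varpi$ be the fraction of the cell on which

$$
|S_\theta(s_L)-\hat S(s_L)|<\kappa_L/(4L).
$$

Any two such parameters satisfy Eq. (17). Therefore $\mathbb E\varpi^2\le\pi_L$, and $\mathbb E\varpi\le\sqrt{\pi_L}$. Using Eq. (4), every estimator obeys

$$
\int_0^1\mathbb P_\theta\Bigl[\mathcal E<\frac{\kappa_L}{4Ls_L}\Bigr]d\theta\le\sqrt{\pi_L}+CT^{-1/2}\longrightarrow0 .
$$

Finally,

$$
\frac{\kappa_L}{4Ls_L}\ge\frac{\eta_L^3L^{-C}}{N}=(\ln T)^{-1-o(1)},
$$

which proves Eq. (9). For $C^k$ fields, Eq. (13) allows $\eta_L$ to be a fixed negative power of $L$. The same argument then gives the threshold $(\ln T)^{-1}(\ln\ln T)^{-A_k}$. ∎

### C. Interpretation of the limit

The systems (8) are easy to identify. They relax in $L^2(p)$ at rate at least one. The estimator

$$
\hat\theta=\frac1{T\langle|\boldsymbol\nu_1|^2\rangle}\int_0^T\boldsymbol\nu_1(\boldsymbol x_t)\cdot\bigl[d\boldsymbol x_t+(\boldsymbol x_t-\boldsymbol\nu_0(\boldsymbol x_t))\,dt\bigr]
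$$

is unbiased. Its variance is $O(1/T)$ by the Itô isometry and Eq. (A1) below. The force is affine in $\theta$ and the total entropy production rate is quadratic in $\theta$, so both are determined with error $O(T^{-1/2})$.

The difficulty lies entirely in assigning the dissipation to frequencies. For a linear system, the frequencies are eigenvalues of a Hermitian matrix that depends smoothly on the force, and they inherit the accuracy of the fit. For a nonlinear system, resolving a frequency difference $\delta\omega$ involves the virtual flow over a time $1/\delta\omega$. Errors in the force can grow exponentially during that time. The echo prevents them from averaging out over initial conditions.

## V. Discussion

### A. Relation to earlier work

References [2,3] establish the decomposition for a given force, and Ref. [7] gives a different decomposition for linear systems. Limits on inferring the stability of linear Langevin systems are studied in Ref. [8].

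The closest impossibility results are those of Colbrook, Mezić, and Stepanenko [9]. Their adversarial systems obstruct convergence to Koopman spectra as sets and the identification of spectral types. The measure $\mu$ is a weaker target, and Theorem 2 shows that it can be estimated uniformly. Kostic et al. [10] give polynomial minimax rates for learning the Koopman operator of the observed stochastic dynamics. Slipantschuk et al. [11] bound Wasserstein distances between spectral measures in terms of correlations, which is also the principle behind Eq. (A4).

To our knowledge, these works give neither a logarithmic lower bound within a fixed smooth one-parameter model nor the dimension threshold in Eq. (10).

Several ingredients have precedents. Reversing chaotic motion to expose a perturbation is the Loschmidt echo [12]. Moore represented operations on digits by planar maps [13], and Cardona et al. realized such operations on a Cantor set by smooth area-preserving maps [14]. A null set carries no dissipation, so we need the operations on almost all of a square. Elgindi and Zlatoš obtain baker-type mixing on a full square with velocity fields of limited regularity [15]. Lemma 1 retains smoothness at a cost logarithmic in the exceptional area.

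### B. Scope of the result

The example is engineered, and its hard components are slow and weak. We do not claim that generic or analytic forces behave in this way. Nor do these asymptotic bounds give numerical error estimates for the ECoG analysis in Ref. [2].

Theorem 2 assumes a strongly log-concave steady state, so it is not a statement about general noisy limit cycles. Its planar exponent is not optimized. We also leave open whether the $o(1)$ in Eq. (10) can be removed in three dimensions.

Within this scope, smoothness, fast relaxation, a known steady state, and a correct one-parameter model do not together ensure polynomial accuracy. Such a guarantee in three or more dimensions requires a further assumption, for example on the growth of perturbations under the virtual flow.

## Appendix A: An estimator attaining the logarithmic rate

In the appendices, constants depend only on $d$ and $M$. Put $\boldsymbol j=p\boldsymbol\nu$. Throughout $\mathcal S_{d,M}$, the functions $p$ and $\boldsymbol j$ and their first two derivatives are bounded by $Ce^{-c|\boldsymbol x|^2}$.

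The condition $\nabla^2U\succeq I/M$ implies the Poincaré inequality $\mathrm{Var}_p(g)\le M\langle|\nabla g|^2\rangle$ [16]. Since $\boldsymbol\nu\cdot\nabla$ is antisymmetric in $L^2(p)$, the Langevin semigroup contracts mean-zero functions by $e^{-t/M}$. Hence

$$
\mathrm{Var}\Bigl[\frac1T\int_0^Tg(\boldsymbol x_t)dt\Bigr]\le\frac{2M}T\langle g^2\rangle. \tag{A1}
$$

Hölder's inequality also gives

$$
\int(1+|\boldsymbol x|^2)|g|\,d\boldsymbol x\le C\|g\|_2^{1/2}
\qquad\text{if }|g|\le Ce^{-c|\boldsymbol x|^2}, \tag{A2}
$$

where $\|\cdot\|_2$ refers to Lebesgue measure.

**Fitting the system.** For a smooth compactly supported probability kernel $k_b$ of bandwidth $b=T^{-1/(d+4)}$, define

$$
\hat p(\boldsymbol x)=\frac1T\int_0^Tk_b(\boldsymbol x-\boldsymbol x_t)dt,\qquad
\hat{\boldsymbol j}(\boldsymbol x)=\frac1T\int_0^Tk_b(\boldsymbol x-\boldsymbol x_t)\,d\boldsymbol x_t-\nabla\hat p(\boldsymbol x),
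$$

with an Itô integral. Their means are $k_b*p$ and $k_b*\boldsymbol j$, so their $L^2$ biases are $O(b)$. By Eq. (A1) and the Itô isometry, their integrated variances are $O(T^{-1}b^{-d-2})=O(b^2)$.

From a countable $L^2$-dense subset of the class, choose a pair $(p',\boldsymbol j')$ whose distance to $(\hat p,\hat{\boldsymbol j})$ is within $b$ of the infimum. The estimator is the decomposition $\mu'$ of this fitted system. Primes denote its other quantities.

By construction, $\mathbb E[\|p-p'\|_2+\|\boldsymbol j-\boldsymbol j'\|_2]\le Cb$. Define

$$
\varepsilon^2=\int(1+|\boldsymbol x|^2)|p-p'|\,d\boldsymbol x+\int|\boldsymbol\nu-\boldsymbol\nu'|^2p'\,d\boldsymbol x .
$$

We have $p'(\boldsymbol\nu'-\boldsymbol\nu)=\boldsymbol j'-\boldsymbol j+(p-p')\boldsymbol\nu$, and both velocities grow at most linearly. Equation (A2) and Jensen's inequality give

$$
\varepsilon\le C,\qquad \mathbb E\varepsilon\le Cb^{1/4}. \tag{A3}
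$$

**From correlations to the decomposition.** For every $\tau\ge1$,

$$
\mathcal E\le\frac C\tau+C\tau^3\sup_{0\le s\le\tau}|\mathcal C(s)-\mathcal C'(s)|. \tag{A4}
$$

To prove this, note that $\mathcal E$ is the supremum of $\int g\,d(\mu-\mu')$ over even 1-Lipschitz functions with $g(0)=0$. Both measures have bounded mass and second moment, since $\int\omega^2d\mu=\langle|(\boldsymbol\nu\cdot\nabla)\boldsymbol\nu|^2\rangle\le C$.

Cutting off $g$ between $|\omega|=\tau$ and $2\tau$ therefore costs $O(1/\tau)$. The new function has Lipschitz constant $O(1)$ and $L^1$ norm $O(\tau^2)$. Convolve it with a Schwartz kernel of integral one and width $1/\tau$ whose Fourier transform is supported in $[-\tau,\tau]$. This costs another $O(1/\tau)$. Fourier inversion and Eq. (2) now give Eq. (A4).

**Comparing the flows.** Gronwall's inequality gives

$$
|\Phi'_s\boldsymbol x-\Phi_s\boldsymbol x|\le e^{Ms}\int_0^s|\boldsymbol\nu'-\boldsymbol\nu|(\Phi'_r\boldsymbol x)\,dr .
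$$

Since $\Phi'$ preserves $p'$, the right side has $L^2(p')$ norm at most $se^{Ms}\varepsilon$.

In the integral defining $\mathcal C'(s)$, replace successively the observable $\boldsymbol\nu'$ by $\boldsymbol\nu$, the flow $\Phi'$ by $\Phi$, and the density $p'$ by $p$. The costs are $C\varepsilon$, $Cse^{Ms}\varepsilon$, and $Ce^{Ms}\varepsilon^2$. The last uses $|\boldsymbol\nu\circ\Phi_s|\le e^{Ms}|\boldsymbol\nu|$. Therefore

$$
\mathcal E\le C/\tau+C\tau^3e^{2M\tau}\varepsilon .
$$

Taking $\tau$ to be a sufficiently small multiple of $\ln T$ and using Eq. (A3) proves $\mathbb E\mathcal E=O(1/\ln T)$.

## Appendix B: Polynomial rate in two dimensions

In an autonomous incompressible planar flow, perturbations grow at most linearly away from stagnation points. This is classical, and Ref. [17] treats much rougher fields. We derive the uniform estimate that we need. Let $0<m<1\le\tau$.

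**Orbits on which $|\boldsymbol j|\ge m$.** Let $\boldsymbol y$ solve the linearized equation $\dot{\boldsymbol y}=(\nabla\boldsymbol\nu)\boldsymbol y$ along such an orbit. The quantity $\beta=\det(\boldsymbol j,\boldsymbol y)$ is constant, because the flow preserves $p\,d\boldsymbol x$ and transports $\boldsymbol\nu$ to itself. Write

$$
\boldsymbol y=a\boldsymbol\nu+\beta\boldsymbol e,\qquad \boldsymbol e=\boldsymbol j^\perp/|\boldsymbol j|^2 .
$$

Using $\boldsymbol\nu\cdot\boldsymbol e=0$ and $\dot{\boldsymbol\nu}=(\nabla\boldsymbol\nu)\boldsymbol\nu$, we find

$$
\dot a\,|\boldsymbol\nu|^2=\beta\,[\boldsymbol\nu\cdot(\nabla\boldsymbol\nu)\boldsymbol e+\boldsymbol e\cdot(\nabla\boldsymbol\nu)\boldsymbol\nu].
$$

Both $p$ and $p|\boldsymbol\nu|^2$ are bounded, so $cm\le|\boldsymbol\nu|\le C/m$ on the orbit. Hence $|\dot a|\le C|\beta|/m^2$. Initially, $|\beta|\le C|\boldsymbol y|$ and $|a|\le C|\boldsymbol y|/m$. The linearized propagator between any two times in $[0,\tau]$ thus has norm at most

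$$
\Gamma=C\tau m^{-3}. \tag{B1}
$$

**Orbits that approach small currents.** Let $[j_i]_{2m}$ be $j_i$ clipped to $[-2m,2m]$. Integration by parts gives

$$
\int_{|\boldsymbol j|<2m}|\nabla\boldsymbol j|^2d\boldsymbol x\le-\sum_i\int[j_i]_{2m}\,\nabla^2j_i\,d\boldsymbol x\le Cm .
$$

An orbit passing from $|\boldsymbol j|\ge2m$ to $|\boldsymbol j|\le m$ accumulates variation at least $m$ in $|\boldsymbol j|$ between these levels. By invariance of $p$ and Eq. (A2), the probability of such a passage within time $\tau$ is at most

$$
\frac\tau m\int_{m<|\boldsymbol j|<2m}|\boldsymbol j|\,|\nabla\boldsymbol j|\,d\boldsymbol x\le C\tau m^{1/4}. \tag{B2}
$$

Points that start at small current carry little dissipation:

$$
\int_{|\boldsymbol j|<2m}|\boldsymbol\nu|^2p\,d\boldsymbol x\le\sqrt{2m}\int|\boldsymbol\nu|\,|\boldsymbol j|^{1/2}d\boldsymbol x\le C\sqrt m . \tag{B3}
$$

**Comparing the correlations.** For small $\varepsilon>0$, set $m=\varepsilon^{1/20}$ and $\tau=\varepsilon^{-1/1000}$. Couple $\boldsymbol x\sim p$ and $\boldsymbol x'\sim p'$ so that they differ with probability at most $\varepsilon^2$. For $s\le\tau$, put

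$$
Y=\boldsymbol\nu(\boldsymbol x)\cdot\boldsymbol\nu(\Phi_s\boldsymbol x),\qquad
Y'=\boldsymbol\nu(\boldsymbol x')\cdot\boldsymbol\nu(\Phi'_s\boldsymbol x').
$$

Then $\mathbb EY=\mathcal C(s)$ and $|\mathbb EY'-\mathcal C'(s)|\le C\varepsilon$, where these expectations refer to the coupling. Both variables have bounded second moments.

Discard the event $\boldsymbol x\ne\boldsymbol x'$, the event in Eq. (B2), and the event

$$
\int_0^\tau|\boldsymbol\nu'-\boldsymbol\nu|(\Phi'_r\boldsymbol x')\,dr>\sqrt\varepsilon ,
$$

which has probability at most $\tau\sqrt\varepsilon$. By the Cauchy–Schwarz inequality, they contribute at most $C\tau^{1/2}m^{1/8}$ to $\mathbb E|Y-Y'|$. By Eq. (B3), the remaining points with $|\boldsymbol j(\boldsymbol x)|<2m$ contribute at most $Cm^{1/4}$.

On the rest, Eq. (B1) applies. Let $\delta(s)=\sup_{r\le s}|\Phi'_r\boldsymbol x-\Phi_r\boldsymbol x|$. Variation of constants and the bound on $\nabla^2\boldsymbol\nu$ give

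$$
\delta(s)\le\Gamma\,[\sqrt\varepsilon+C\tau\delta(s)^2].
$$

Since $\tau\Gamma^2\sqrt\varepsilon\to0$ as $\varepsilon\to0$, continuity from $\delta(0)=0$ yields $\delta(\tau)\le2\Gamma\sqrt\varepsilon$. Altogether,

$$
\sup_{0\le s\le\tau}|\mathcal C(s)-\mathcal C'(s)|\le C\tau^{1/2}m^{1/8}.
$$

Equation (A4) now gives $\mathcal E\le C\varepsilon^{1/1000}$. This extends to all $\varepsilon$ because $\mathcal E$ is bounded over the class. Jensen's inequality and Eq. (A3) complete the proof of Theorem 2. ∎
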